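# Reaching the Limits: Minimax Rates for Crawling Networks with Node-Dependent Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crawler that estimates a node average in an online social network pays one price for a user's friend list and another for the user's data, and both prices vary between users. We determine, up to universal constant factors, the smallest worst-case error that any adaptive crawler can achieve with budget $M$. The formula holds for every budget, every finite joint distribution of degrees and prices with average degree at least 3, and every bound on the relaxation time above a universal constant. The crawler knows this distribution and this bound, starts from one stationary seed, and buys friend lists whole. Node values are bounded and the network size is unrestricted. The limit is attained by a random walk that skips samples and also abandons downloads at random timeouts. When all lists cost the same, skipping alone suffices. When prices equal degrees, and degrees follow a power law with exponent between 2 and 3 that extends to at least $2M$, the simple and Metropolis–Hastings walks are polynomially worse than the limit under every skipping rule. At exponent $5/2$, their worst-case errors are at least of order $M^{-1/4}$ and $M^{-1/3}$, while the limit is of order $M^{-1/2}\log M$.**

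## I. Introduction

Statistics of an online social network are usually estimated by crawling it. The crawler follows friendship links, records data at some of the users it meets, and corrects for its bias toward popular users [2]. Most analyses count the users visited and treat them as equally expensive.

Xu, Lee and Eun [1] replaced this count by a budget. In their model, passing through node $i$ costs $b(i)$ and sampling it costs $a(i)\ge b(i)$. They found the best constant probability with which a given random walk should skip nodes, and observed large further gains from node-dependent skipping. Their work leaves a basic question open: how accurate can any crawler be under these prices, and does a random walk with skipping come close?

### A. Motivation

Skipping saves on samples, but the walk still pays for every friend list along its path. Consider a regular network of degree at least 3 with relaxation time $\tau$. Suppose that $a=b=1$ except on a small fraction $\delta$ of the nodes, where $a=b=\delta^{-2}$.

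One policy is to follow the walk wherever it goes. It pays about $1/\delta$ per step, whatever it skips. A second policy is never to enter an expensive node. Its steps are cheap, but the expensive nodes may be the only entrances to communities holding a fraction of order $\tau\delta$ of the users. The resulting bias does not decrease with the budget.

A crawler should therefore enter expensive nodes occasionally. Our results show that doing so gives error $O(\tau/\sqrt M)$ in this example, however small $\delta$ is. The difficulty is that refusing moves changes the Markov chain and can destroy its spectral gap. Moreover, a proof of optimality must cover crawlers that branch, remember every page, and choose their next query from everything seen so far.

### B. Related Work

The tradeoff between moving and sampling along a fixed chain is studied in [1], by Owen [3] for thinning, and by Apers and Costes [4] for search. Kurant et al. [5] reweight the walk heuristically for stratified sampling. Ribeiro and Towsley [6] bound the error of a random walk through its spectral gap, and Nakajima and Shudo [7] study walks that cannot enter private nodes.

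The closest lower bound is due to Chierichetti and Haddadan [9], who build on the algorithms of [8]. With unit prices and constant confidence, they show that $\Theta(t_{\rm mix}\bar d/\varepsilon^2)$ queries are necessary and sufficient in the worst case, where $\bar d$ is the average degree. Their hard instances hide small subgraphs behind a core, as do those of Ben-Eliezer et al. [10]. We use this idea too. Our instances must also realize a prescribed distribution of degrees and prices, and must make every available query a poor bargain. Since [9] uses the mixing time and an arbitrary seed, neither result contains the other.

For independent draws, sampling in proportion to the inverse square root of the price is classical [11] and appears in recent cost-aware methods [12], [13]. Random truncation of expensive computations is also well known [14]. These methods do not face the obstacle that one node must be paid for in order to reach another. Our Lemma 1 is a functional relative of expander pruning [15], and our analysis uses the Kipnis–Varadhan variance bound [16].

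### C. Our Contributions

In the model of Section III-A, with average degree at least 3 and a relaxation-time bound above a universal constant, we characterize the minimax error up to universal constants (Theorem 1). The result holds at every budget and for every finite distribution of degrees and prices. To our knowledge, it gives the first lower bound for arbitrary crawlers under node-dependent prices.

The limit is attained by a single random walk with random timeouts (Theorem 2). This walk never sees the price of a neighbor before trying it. The lower bound allows such prices to be seen for free (Theorem 3), so that information is worth at most a constant factor.

We then compare skipping with this limit. It is optimal up to a constant factor when all lists cost the same (Corollary 2). For power-law networks priced by degree, with degrees extending to twice the budget, neither walk considered in [1] attains even the optimal exponent (Theorem 4).

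## II. Preliminaries

### A. Theoretical Background

Let $G$ be a connected simple graph with $n$ nodes and degrees $d(i)$. The *volume* of a node set is the sum of its degrees. Write $D$ for the total volume, $\bar d=D/n$, $u$ for the uniform distribution, and $\pi(i)=d(i)/D$. Given $f$ with values in $[0,1]$, the goal is to estimate
$$\mu=\mathbb E_u f=\mathbb E_\pi[wf],\qquad w(i)=\bar d/d(i).$$

Let $Q(\phi)=\sum_{\{i,j\}}(\phi(i)-\phi(j))^2$, summed over the edges. The *relaxation time* is $1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of the simple random walk. It is at most $\tau$ exactly when
$$\operatorname{Var}_\pi\phi\le \tau\,Q(\phi)/D\quad\text{for all }\phi. \tag{1}$$

For a function $g\ge0$ on the nodes, let $g^*(t)=\inf\{z\ge0:\pi(g>z)\le t\}$ be its decreasing rearrangement, which vanishes for $t\ge1$. Since $\int w^*=1$, the Hardy–Littlewood and Chebyshev integral inequalities give
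$$\mathbb E_\pi[wg]\le\int_0^1w^*g^*,\qquad \mathbb E_\pi g\le\int_0^1w^*g^*. \tag{2}$$

### B. Random Walk-based Sampling Methods

The simple random walk (SRW) moves to a uniformly chosen neighbor and has stationary distribution $\pi$. The Metropolis–Hastings random walk (MHRW) accepts a proposed move from $i$ to $j$ with probability $\min\{1,d(i)/d(j)\}$ and has stationary distribution $u$.

A *skipping policy* follows one of these chains and queries only the nodes it visits. As in [1], each step at node $i$ costs $a(i)$ if the node is sampled and $b(i)$ otherwise. We allow any rule for deciding when to sample, and any estimator.

## III. Paying vs. Giving Up

We now define the class of all crawlers, state its limit, and give a policy that attains it. Proofs not given here are in the appendices.

### A. Mathematical Model

A *profile* is a finite set of node types. Type $k$ has degree $d_k$, sampling price $a_k$, opening price $b_k$, and rational frequency $u_k>0$. We put $w_k=\bar d/d_k$ and $\pi_k=u_k/w_k$.

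We assume $0<b_k\le a_k$ if $d_k\ge2$. The list of a degree-one node is known as soon as that node appears in another list, so we set $b_k=0<a_k$ if $d_k=1$. Throughout the paper, $\bar d\ge3$ and $\tau\ge2$.

An *instance* consists of a connected simple graph of any size, with exactly these type frequencies and relaxation time at most $\tau$, and a function $f$ with values in $[0,1]$. Node names are arbitrary.

A *crawler* knows the profile, $\tau$, and its budget $M$. It receives one seed drawn from $\pi$, together with its type. It may then apply two operations to the seed or to any node that has appeared in a downloaded list:

- *Open $i$ with timeout $\beta$.* This costs $\min\{b(i),\beta\}$. If $b(i)\le\beta$, it returns the type of $i$ and its entire neighbor list. Otherwise it returns nothing.
- *Sample $i$.* This costs $a(i)$ and returns $f(i)$, the type, and the list.

The crawler may be randomized and has unlimited memory. Its total payment may not exceed $M$. An *informed* crawler also sees the type of every listed node for free.

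The *worst-case error* of a crawler is the infimum of those $\varepsilon$ for which its output satisfies $\mathbb P\{|\hat\mu-\mu|\le\varepsilon\}\ge3/4$ on every instance. The *minimax error* $\varepsilon^*(M)$ is the infimum of the worst-case error over crawlers.

### B. Minimax Error Under Cost Constraint

The limit has one term for each price. The sampling term is
$$e_a(M)=\mathbb E_u\,\psi(a),\qquad \psi(z)=\min\{1,\sqrt{z/M}\}. \tag{3}$$

For a timeout $\beta>0$, define the blocked mass and the mean cost of an attempt by
$$F(\beta)=\pi(b>\beta),\qquad m(\beta)=\mathbb E_\pi\min\{b,\beta\}.$$
Let $\Theta$ be the set of nonincreasing functions $\theta:(0,\infty)\to[0,1]$ that vanish on $[1,\infty)$. Call $\theta\in\Theta$ *admissible* if
$$\int_{\tau F(\beta)}^\infty\theta(t)^2\,dt\le\frac{\tau\,m(\beta)}{M}\quad\text{for all }\beta>0. \tag{4}$$
The moving term is
$$e_b(M)=\sup\Big\{\int_0^1w^*\theta:\ \theta\text{ admissible}\Big\}. \tag{5}$$

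It suffices to impose (4) on the finite set $\mathcal B$ of positive opening prices. From one such price up to the next, $F$ is constant and $m$ is nondecreasing. Below the smallest, (4) is vacuous, because degree-one nodes have $\pi$-mass at most $1/3$.

*Theorem 1:* There are universal constants $c_0>0$ and $\tau_0$ such that, for every profile with $\bar d\ge3$, every $\tau\ge\tau_0$ and every $M>0$,
$$c_0\,\big(e_a(M)+e_b(M)\big)\le\varepsilon^*(M)\le400\,\big(e_a(M)+e_b(M)\big).$$
The same bounds hold for informed crawlers. □

One can read $\theta$ as the size of a change in $f$ that goes unnoticed. A walk with timeout $\beta$ can afford about $M/(\tau m(\beta))$ independent observations. These constrain the change everywhere except on a mass of about $\tau F(\beta)$, which the blocked nodes can conceal. Theorem 1 says that, up to constants, these constraints can all be enforced at once and no crawler can enforce more.

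### C. Error Analysis and Optimal Policy

Given a probability vector $p$ on a finite set of timeouts, the *timeout walk* $X_t$ starts at the seed and runs for virtual time $0\le t\le1$ as follows.

1. Each timeout $\beta$ has a Poisson clock of rate $\nu_\beta=p_\beta M/(4m(\beta))$. When it rings, open the current node with timeout $\beta$. If this succeeds, open a uniformly chosen neighbor with timeout $\beta$. If that succeeds too, move there.
2. While at $i$, sample $i$ at Poisson rate $y(i)=w(i)\sqrt{M/a(i)}\,/(2e_a)$ if $a(i)\le M$, and never otherwise.
3. Output the sum $\hat\mu$ of $w(i)f(i)/y(i)$ over all samples taken.

This chain may mix very slowly and need not even be irreducible. The next lemma substitutes for its spectral gap. Let $Q_S$ denote $Q$ restricted to edges with no endpoint in $S$.

*Lemma 1:* Suppose (1) holds. For every node set $S$ and every $g\ge0$ with $\pi(g>0)\le1/2$,
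$$\int_{2\tau\pi(S)}^\infty g^*(t)^2\,dt\le2\tau\,Q_S(g)/D.$$
□

Thus (1) survives the deletion of any set of nodes, once we discard the largest values of $g$ on a mass of $2\tau\pi(S)$.

*Theorem 2:* For every profile with $\bar d\ge3$, every $\tau\ge2$ and every $M>0$, there is a probability vector $p$ on $\mathcal B$ such that, on every instance, the timeout walk has expected cost at most $M$ and
$$\mathbb E|\hat\mu-\mu|\le3e_a(M)+16e_b(M). \tag{6}$$
If $\tau$ is unknown, round the prices in $\mathcal B$ up to powers of two and let $p$ be uniform on the $L$ resulting values. Then (6) holds with $e_b$ multiplied by $\sqrt{2L}$. □

To respect a hard budget, run the walk with parameter $M/8$ and stop it if it would spend more than $M$. Definitions (3)–(5) show that $e_a$ and $e_b$ grow by a factor of at most $\sqrt8$. Markov's inequality, applied once to the cost and once to the error, gives the upper bound in Theorem 1, since $8\cdot16\sqrt8<400$.

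### D. Arbitrary Crawlers

The following result completes the proof of Theorem 1.

*Theorem 3:* There is a universal $\eta>0$ such that, for every profile with $\bar d\ge3$ and every $\tau\ge\tau_0:=1/\eta$, each informed crawler with budget $M$ has worst-case error at least
$$\max\{e_a(M)/20,\ \eta\,e_b(M)/6400\}.$$
□

The hard networks contain many communities, each entered only through gates of one type. A gate looks like any other node of its type until it is opened. We match communities to gate types so that opening a node of price $b$ yields $O(b/M)$ information about $\mu$. Every way of spending the budget then yields only a bounded amount.

## IV. Closed Forms

When the ratio of the average degree to the minimum degree $d_{\min}$ is bounded, the moving term has a simple form.

*Corollary 1:* Let $\bar d\ge3$, let $\tau\ge2$ be an integer, and let $Z$ be the total opening price of $\tau$ independent nodes drawn from $\pi$. Then
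$$\tfrac12\,\mathbb E\psi(Z)\le e_b(M)\le42\,(\bar d/d_{\min})\,\mathbb E\psi(Z).$$
□

For regular networks with $\tau\ge\tau_0$ and large $M$, it follows that
$$M\varepsilon^*(M)^2\asymp(\mathbb E_u\sqrt a)^2+(\mathbb E\sqrt Z)^2.$$
The left side is the counterpart of the cost-based asymptotic variance of [1]. An ordinary walk pays $\mathbb EZ$ to move for one relaxation time. The optimal crawler effectively pays $(\mathbb E\sqrt Z)^2$, which can be smaller by an arbitrarily large factor.

*Corollary 2:* Let $\bar d\ge3$ and $\tau\ge\tau_0$, and suppose that all nodes of degree at least 2 have opening price $B$. For $M\ge\max\{\max_ka_k,\ \tau B\bar d^{\,2}\}$,
$$M\varepsilon^*(M)^2\asymp(\mathbb E_u\sqrt a)^2+\tau B\,\bar d\;\mathbb E_u[1/d],$$
with universal constants. □

Here $\mathcal B=\{B\}$, so no timeout ever expires. The optimal crawler is an SRW that samples node $i$ at a rate proportional to $1/(d(i)\sqrt{a(i)})$. With equal opening prices, this Poisson form of the state-dependent skipping of [1] is therefore within a constant factor of the best crawler.

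## V. Scale-Free Networks

The situation changes when a friend list costs as much as it is long. Fix $0<\kappa<1$. A *scale-free profile* has one type for each degree $3\le d\le\Delta$, prices $a=b=d$, and frequencies within a factor of 2 of the distribution proportional to $d^{-2-\kappa}$.

*Theorem 4:* Fix $0<\kappa<1$ and $\tau\ge\tau_0$. For all sufficiently large $M$ and every scale-free profile with $\Delta\ge2M$, the following hold with constants depending only on $\kappa$ and $\tau$.

(i) The minimax error satisfies
$$\varepsilon^*(M)\asymp\begin{cases}M^{-\kappa},&\kappa<1/2,\\ M^{-1/2}\log M,&\kappa=1/2,\\ M^{-1/2},&\kappa>1/2.\end{cases}$$

(ii) Every skipping policy on the SRW has worst-case error $\Omega(M^{-\kappa/2})$.

(iii) Every skipping policy on the MHRW has worst-case error $\Omega(M^{-\kappa/(1+\kappa)})$, even if it sees the degrees of neighbors for free. □

Since $\kappa/2<\kappa/(1+\kappa)<\min\{\kappa,1/2\}$, both walks lose a power of $M$. The SRW enters hubs too often and exhausts its budget. The MHRW enters them too rarely and misses what lies behind them. For degree exponents above $5/2$, the timeout walk recovers the rate $M^{-1/2}$, although the mean cost of an SRW step diverges with $\Delta$.

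## VI. Conclusion

We have determined the minimax error of crawling with node-dependent prices, up to universal constants, for average degree at least 3 and relaxation-time bounds above a universal constant. Skipping deals with expensive samples and random timeouts deal with expensive moves. Together they reach the limit.

The constants are large and have not been optimized. The result concerns the worst case for a known profile, and it does not count the cost of obtaining a stationary seed. Interfaces that sell parts of a friend list separately are outside the model.

## Appendix A: The Upper Bound

*Proof of Lemma 1:* Let $s=\pi(S)$. We may assume $2\tau s<1$. Put $h=g^*(2\tau s)$ and $g'=\min\{g,h\}$, and let $I$ be the integral to be bounded. Then $\mathbb E_\pi g'^2=2\tau sh^2+I$.

The support of $g'$ has mass at most $1/2$, so Cauchy–Schwarz gives $\operatorname{Var}_\pi g'\ge\frac12\mathbb E_\pi g'^2$. At most $sD$ edges meet $S$, and each contributes at most $h^2$ to $Q(g')$. Hence (1) gives
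$$\tau sh^2+I/2\le\tau Q(g')/D\le\tau sh^2+\tau Q_S(g)/D.\qquad\blacksquare$$

*Proof of Theorem 2:*

*Choice of $p$.* For $\theta\in\Theta$, let $R_\beta(\theta)$ be the left side of (4) divided by its right side, and let $R=\max_{\beta\in\mathcal B}R_\beta(\theta)$. The function $\theta/\max\{1,\sqrt R\}$ is admissible, so
$$\int w^*\theta\le e_b\max\{1,\sqrt R\}\le e_b(1+R).$$
The expression $\int w^*\theta-e_b\sum_\beta p_\beta R_\beta(\theta)$ is concave in $\theta$ on the convex set $\Theta$, and affine in $p$ on a simplex. By the minimax theorem [20], some $p$ satisfies
$$\int w^*\theta\le e_b\Big(1+\sum_\beta p_\beta R_\beta(\theta)\Big)\quad\text{for all }\theta\in\Theta. \tag{7}$$

If $\beta\le\beta'\le2\beta$, then $R_\beta\le2R_{\beta'}$. For the uniform vector on the rounded prices, this gives $R\le2L\sum_\beta p_\beta R_\beta$, so (7) holds with $\sqrt{2L}\,e_b$ in place of $e_b$. The rest of the proof uses no other property of $p$.

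*Cost.* For adjacent $i,j$, the product of $\pi(i)$ and the jump rate from $i$ to $j$ is
$$D^{-1}\sum_\beta\nu_\beta\mathbf 1\{b(i)\le\beta,\ b(j)\le\beta\}.$$
Thus $X_t$ is stationary and reversible with law $\pi$. Its generator $\mathcal L$ has Dirichlet form
$$\mathcal E(\phi)=-\langle\mathcal L\phi,\phi\rangle_\pi=\sum_\beta\nu_\beta\,Q_{\{b>\beta\}}(\phi)/D.$$
A uniform neighbor of a node with law $\pi$ also has law $\pi$. Opening therefore costs at most $\sum_\beta2\nu_\beta m(\beta)=M/2$ in expectation. Sampling costs $\mathbb E_\pi[ya]\le M/2$.

*Sampling error.* Given the trajectory, $\hat\mu$ has mean $\int_0^1(wf\mathbf 1\{a\le M\})(X_t)\,dt$. Its expected conditional variance is at most $\mathbb E_\pi[w^2/y;\,a\le M]\le2e_a^2$. The omitted nodes contribute at most $u(a>M)\le e_a$ in expectation. Therefore
$$\mathbb E|\hat\mu-\mu|\le3e_a+\mathbb E|Y|,\qquad Y=\int_0^1H(X_t)\,dt,\quad H=wf-\mu.$$

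*Trajectory error.* Define
$$\phi(i)=\int_0^1\mathbb E[\operatorname{sgn}Y\mid X_t=i]\,dt.$$
Then $|\phi|\le1$, and $\langle h,\phi\rangle_\pi=\mathbb E[\operatorname{sgn}Y\int_0^1h(X_t)\,dt]$ for every function $h$. Taking $h=H$ gives $\mathbb E|Y|=\langle H,\phi\rangle_\pi$. Taking $h=-\mathcal L\phi$ gives
$$\mathcal E(\phi)^2\le\mathbb E\Big(\int_0^1\mathcal L\phi(X_t)\,dt\Big)^2=2\int_0^1(1-t)\langle\mathcal L\phi,e^{t\mathcal L}\mathcal L\phi\rangle_\pi\,dt\le2\mathcal E(\phi),$$
where the last step follows by diagonalizing $\mathcal L$. Hence $\mathcal E(\phi)\le2$.

Subtract a $\pi$-median from $\phi$, and let $g_+$ and $g_-$ be the positive and negative parts of the result. Each takes values in $[0,2]$ and has support of mass at most $1/2$. Also $\mathcal E(g_+)+\mathcal E(g_-)\le\mathcal E(\phi)\le2$. Since $\mathbb E_\pi H=0$ and $-1\le H\le w$, (2) yields
$$\mathbb E|Y|\le\int w^*g_+^*+\int w^*g_-^*.$$

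For $g=g_\pm$, put $\theta(t)=g^*(2t)/2$, which lies in $\Theta$. As $w^*$ is nonincreasing, $\int w^*g^*\le4\int w^*\theta$. Lemma 1 gives
$$\int_{\tau F(\beta)}^\infty\theta^2=\frac18\int_{2\tau F(\beta)}^\infty(g^*)^2\le\frac{\tau\,Q_{\{b>\beta\}}(g)}{4D},$$
so $\sum_\beta p_\beta R_\beta(\theta)\le\mathcal E(g)$. By (7),
$$\mathbb E|Y|\le4e_b\big(2+\mathcal E(g_+)+\mathcal E(g_-)\big)\le16e_b.\qquad\blacksquare$$

## Appendix B: The Hard Networks

We first need expanders with prescribed degrees. The case of minimum degree 3 is standard (see, e.g., [19]). We include the count because the constant must not depend on the degrees.

*Lemma 2:* There is a universal $\tau_1\ge1$ with the following property. For any $\Delta$ and $\ell$, every sufficiently long degree sequence in $\{1,\dots,\Delta\}$ with even sum and mean at least $5/2$ is realized by a connected simple graph with girth greater than $\ell$ and relaxation time at most $\tau_1$. □

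*Proof:* First suppose all degrees are at least 3, and pair the $D$ half-edges uniformly at random. With probability bounded away from zero, the result has no loops, double edges, or cycles of length at most $\ell$ [18].

For $s\le D/2$ and $0<z\le1$, there are at most $z^{-s}(1+z^3)^{D/3}$ node sets of volume $s$. With $z^3=s/(D-s)$, Stirling's bounds show that this is at most $(8s)^{1/6}\binom Ds^{1/3}$.

If at most $s/100$ edges leave such a set, some $s'\ge0.99s$ of its half-edges are paired among themselves. There are at most $2^{0.081s}\le\binom Ds^{0.081}$ choices of these half-edges. Each choice has probability
$$\binom{D/2}{s'/2}\Big/\binom D{s'}\le\binom D{s'}^{-1/2}\le\binom Ds^{-0.495},$$
where the last step uses the log-concavity of binomial coefficients. The union bound is at most $\sum_{s\le D/2}(8s)^{1/6}\binom Ds^{-0.08}$. This tends to zero by dominated convergence, since $\binom Ds\ge2^s$. So some realization has the required girth and conductance at least $1/100$. By Cheeger's inequality, its relaxation time is at most $2\cdot10^4$.

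For a general sequence with $n_1$ ones, $\sum_{d(i)\ge2}(d(i)-2)\ge n/2+n_1\ge3n_1/2$. We can therefore attach the degree-one nodes so that a node of degree $d\ge2$ receives at most $\lceil2(d-2)/3\rceil$ of them. Its remaining degree $d'$ is at least $\max\{2,d/3\}$, and $\sum(d'-2)\ge n/2$.

Apply the first case to the nodes with $d'\ge3$. The resulting graph $K$ has at least $n/4$ edges. Insert the nodes with $d'=2$ into these edges, at most four per edge. The girth does not decrease.

For $\phi$ on the final graph, the sum of squared differences over the edges of $K$ is at most $5Q(\phi)$. Hence $\sum_{i\in K}d'(i)(\phi(i)-z)^2\le10^5Q(\phi)$ for some $z$. Now compare each inserted node with an endpoint of its edge, at distance at most four, and each degree-one node with its neighbor. Since $d\le3d'$, this bounds $\sum_id(i)(\phi(i)-z)^2$ by a universal multiple of $Q(\phi)$. ∎

Set $\eta=1/(384\tau_1^2)$. For $\tau\ge1/\eta$, let $r=\lfloor\eta\tau\rfloor\ge\eta\tau/2$.

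A *plan* is a finite list of classes $c$. Each class has a gate type $j(c)$ of degree at least 2, a body type $k(c)$, and a mass $\sigma_c>0$, subject to
$$\sum_{c:\,k(c)=k}\sigma_c\le\pi_k,\qquad\sum_{c:\,j(c)=j}\sigma_c\le\tau\pi_j. \tag{8}$$
Given a plan and $\ell\ge2$, we build a random graph $G$ on $n$ nodes. Here $n\to\infty$ through values for which all $nu_k$ are integers and $D$ is even, with everything else fixed. For a class $c$, write $j=j(c)$.

*Step 1: Communities.* Choose an even integer $q$ that is sufficiently large and divisible. For each class $c$, let $K_c$ be a graph from Lemma 2 on the following nodes:

- $q$ *gates* of degree $\lfloor d_j/2\rfloor$ and $q$ gates of degree $\lceil d_j/2\rceil$;
- a *body* of nodes of type $k(c)$, with volume $rqd_j$;
- *filler* nodes in the proportions of the profile, with volume $18rqd_j$.

The lemma applies because the mean degree is at least $(1+19r)/(1+7r)\ge5/2$. We will use
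$$n_c=\lfloor\sigma_cD/(40\tau qd_j)\rfloor$$
copies of $K_c$, called *communities*.

*Step 2: Core.* For each community, set aside its body, its filler, and $q$ nodes of type $j$. By (8), this removes a fraction at most $(\eta+18\eta+1)/40\le1/20$ of each type. The remaining degrees have even sum and mean above $5/2$. Let $G_0$ be a graph on these nodes from Lemma 2, with girth greater than $\ell$.

*Step 3: Groups.* We divide all but $O(1)$ core nodes into *groups* of $q$ nodes of equal type, so that contracting every group gives a simple graph $\hat G$ of girth greater than $\ell$.

To do so, first group the nodes of each type uniformly at random. A cycle of length at most $\ell$ in the contraction, counting loops and double edges, is not a cycle of $G_0$. It therefore consists of $x\ge1$ short paths of $G_0$ whose ends form $x$ disjoint pairs, each within one group. There are $O(n^x)$ choices of paths, and each has probability $O(n^{-x})$. So some grouping has only $O(1)$ short cycles.

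Fix such a grouping and dissolve every group that lies on a short cycle. Any short cycle that remained would pass through a surviving group. Its image in the earlier contraction would be a closed trail containing a short cycle through that group, which is impossible.

*Step 4: Planting.* For each class $c$, select $n_c$ groups of type $j$, uniformly at random and without replacement across classes. Split each node of a selected group into two nodes of type $j$, which inherit $\lceil d_j/2\rceil$ and $\lfloor d_j/2\rfloor$ of its edges. Identify these $2q$ nodes with the gates of a copy of $K_c$, so that each has total degree $d_j$. The splitting and identification follow a fixed rule. Finally, name the nodes by a uniformly random permutation.

*Lemma 3:* For $\tau\ge1/\eta$ and large $n$, the graph $G$ is simple and connected, has the prescribed profile, and has relaxation time at most $\tau$. The communities have total $\pi$-mass at most $1/10$. The fraction of nodes in bodies of class $c$ tends to $r\sigma_cw_{k(c)}/(40\tau)$. □

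*Proof:* Simplicity and the counts follow from the construction. It remains to prove (1), which also implies connectivity.

Given $\phi$, write $Q=Q_{\rm in}+Q_{\rm out}$ for the contributions of community edges and core edges. For a community $C$, let $\phi_C$ be the mean of $\phi$ on $C$, weighted by the degrees in $K_c$. At least a third of the edges at a gate lie in its community, so
$$V:=\sum_C\sum_{i\in C}d(i)(\phi(i)-\phi_C)^2\le3\tau_1Q_{\rm in}.$$

Define $\tilde\phi$ on $G_0$ to equal $\phi_C$ on the group replaced by $C$, and $\phi$ elsewhere. Its sum of squared differences over the edges of $G_0$ is at most $3Q_{\rm out}+3V\le9\tau_1Q$. Hence, for some $z$,
$$W:=\sum_{v\in G_0}d(v)(\tilde\phi(v)-z)^2\le9\tau_1^2Q.$$
A community has at most $21r$ times the volume of its group. Therefore
$$\sum_id(i)(\phi(i)-z)^2\le2V+42rW\le384r\tau_1^2Q\le\tau Q.\qquad\blacksquare$$

## Appendix C: The Lower Bound

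We use Le Cam's two-hypothesis method. Suppose that, under two distributions on instances, $\mu$ converges in probability to $\mu_+$ and to $\mu_-$ as $n\to\infty$. If the two laws of a crawler's output are within total variation distance $0.4$, its worst-case error is at least $|\mu_+-\mu_-|/2$. Otherwise, comparing the output with the midpoint would show a distance of at least $1/2-o(1)$.

For $0\le\theta\le1$, the Kullback–Leibler divergence between bits of means $1/2\pm\theta/20$ is at most $0.03\theta^2$. By Pinsker's inequality, a divergence of at most $0.04$ gives a total variation distance below $0.15$.

*Proof of Theorem 3:*

*The sampling term.* Take a graph with the given profile from Lemma 2. Let the values $f(i)$ be independent bits of mean $1/2\pm\psi(a(i))/20$. Sampling $i$ adds at most $0.03\,a(i)/M$ to the divergence, so by the chain rule the total is at most $0.03$. Since $\mu_\pm=1/2\pm e_a/20$, the error is at least $e_a/20$.

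*A plan for the moving term.* We construct a plan and numbers $\theta_c\in(0,1]$ such that
$$\sum_c\sigma_cw_{k(c)}\theta_c\ge\frac{e_b}4,\qquad\sum_{c:\,j(c)=j}\sigma_c\theta_c^2\le\frac{\tau\pi_jb_j}M\quad\text{for every }j. \tag{9}$$

Rounding down a nearly optimal function in (5) gives an admissible step function $\theta_0$ with $\int w^*\theta_0\ge e_b/2$. Put $\theta(t)=\theta_0(2t)$, so that $\int w^*\theta\ge e_b/4$. We claim that every set $S$ of types satisfies
$$\int_{\tau\pi(S)}^\infty\theta^2\le\frac\tau M\sum_{j\notin S}\pi_jb_j. \tag{10}$$

Let $s=\pi(S)$. The left side vanishes unless $2\tau s<1$. In that case, take the least $\beta\in\mathcal B$ with $F(\beta)\le2s$. By minimality, or because $\pi(b>0)\ge2/3$, we have $\pi(b\ge\beta)\ge2s$. Thus $m(\beta)\ge2s\beta$, and
$$\sum_{j\notin S}\pi_jb_j\ge m(\beta)-s\beta\ge m(\beta)/2.$$
The left side of (10) equals $\frac12\int_{2\tau s}^\infty\theta_0^2$, which is at most $\tau m(\beta)/(2M)$ by (4). This proves (10).

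Lay out the types along $(0,1)$ as intervals of lengths $\pi_k$, in order of decreasing $w_k$. Refine these into intervals $I_l$ on which $\theta$ has a constant value $\theta_l$. Consider the compact convex set of arrays $\sigma_{jl}\ge0$ with
$$\sum_j\sigma_{jl}=|I_l|,\qquad\sum_l\sigma_{jl}\le\tau\pi_j.$$
We seek an array for which $v_j:=\sum_l\sigma_{jl}\theta_l^2\le\tau\pi_jb_j/M$ for all $j$. By the separating hyperplane theorem, it suffices to find, for each vector $z\ge0$, an array with
$$\sum_jz_jv_j\le\frac\tau M\sum_jz_j\pi_jb_j.$$

Lay out intervals $J_j$ of lengths $\tau\pi_j$ along $(0,\tau)$, in order of increasing $z_j$, and set $\sigma_{jl}=|J_j\cap I_l|$. For $x\ge0$, applying (10) to $S=\{j:z_j\le x\}$ gives
$$\sum_{j:\,z_j>x}v_j\le\frac\tau M\sum_{j:\,z_j>x}\pi_jb_j.$$
Integrating over $x$ gives the required inequality, so the desired array exists.

Each pair $(j,l)$ with $\sigma_{jl}\theta_l>0$ now defines a class. Its gate type is $j$, its body type is that of $I_l$, its mass is $\sigma_{jl}$, and $\theta_c=\theta_l$. Such a pair has $b_j>0$, so $d_j\ge2$. Both (8) and (9) hold.

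*The two hypotheses.* Let $h$ be $M$ divided by the smallest positive price of either kind. Build $G$ from this plan with $\ell\ge h+2$. Give each community of class $c$ an independent bit of mean $1/2\pm\theta_c/20$. Let $f$ equal that bit on its body, and let $f=0$ outside the bodies. By Lemma 3, (9), and the law of large numbers,
$$\frac{\mu_+-\mu_-}2=\frac r{800\tau}\sum_c\sigma_cw_{k(c)}\theta_c\ge\frac{\eta\,e_b}{6400}.$$

*What the crawler can see.* An informed crawler learns nothing from a failed operation or from opening a listed degree-one node, so assume it does neither.

Call the vertices of $\hat G$ *sites*. Every node of $G$ lies in a site, with each community assigned to the group it replaced. The *state* of a site is the class and bit of its community, or "empty" if it has none. A site is *touched* if it contains the seed or a node that has been opened or sampled.

We give the crawler extra information. It is told $G_0$, the groups, and the position of the seed. For each touched site, it is told the state, the name of each node in the site, and the name at the far end of each edge leaving it. This determines all the answers it would otherwise receive.

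The touched sites form a connected subgraph of $\hat G$ with at most $h+1$ vertices. By the girth condition, each untouched site is joined to them by at most one edge. The node at the far end of that edge has the same type whatever the state of its site, and its name is uniform among the names not yet used. The probability of the seed's position also depends only on the seed's own site.

Consequently, the probability of any history depends on the states only through the touched sites. Given the history, the remaining communities are placed uniformly among the untouched groups of their gate types under either hypothesis, and their bits retain their original laws.

*The information bound.* For large $n$, there are always at least $\pi_jD/(2qd_j)$ untouched groups of type $j$. A newly touched group of that type therefore has class $c$, where $j(c)=j$, with conditional probability at most $\sigma_c/(20\tau\pi_j)$. By (9), it adds at most
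$$\sum_{c:\,j(c)=j}\frac{\sigma_c}{20\tau\pi_j}\cdot0.03\,\theta_c^2\le0.0015\,\frac{b_j}M$$
to the divergence. Touching it costs at least $b_j$, so these terms sum to at most $0.0015$. The seed's site adds at most $0.03$. The total divergence is below $0.04$, and Le Cam's method gives error at least $\eta e_b/6400$. ∎

## Appendix D: Closed Forms and Scale-Free Rates

*Proof of Corollary 1:* The ratio $m(\beta)/\beta$ falls continuously from at least $2/3$ to $0$, so some $\beta_0>0$ satisfies $\tau m(\beta_0)=\beta_0$. It follows that $\tau F(\beta_0)\le1$. Put
$$\Lambda=\psi(\beta_0)+\tau\,\mathbb E_\pi[\psi(b);\,b>\beta_0].$$
We first show, for every real $\tau\ge2$, that
$$\Lambda/2\le e_b\le3(\bar d/d_{\min})\Lambda. \tag{11}$$

The constant function $\psi(\beta_0)$ on $(0,1)$ is admissible, because $\beta_0=\tau m(\beta_0)\le\tau m(\beta)+\tau F(\beta)\beta_0$. So is $\psi(b^*(t/\tau))$ on $(0,1)$, because $\int_{F(\beta)}^1b^*\le m(\beta)$. Their integrals are at least the first and second terms of $\Lambda$, respectively. Since $\int w^*\theta\ge\int\theta$ on $\Theta$, the lower bound follows.

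For the upper bound, it suffices to show $\int\theta\le3\Lambda$ for admissible $\theta$. This is trivial if $\beta_0\ge M$. Otherwise, let $\rho$ be the measure on $[\beta_0,M]$ with $\rho([\beta,M])=\sqrt{M/\beta}$, and set $x(z)=\rho([z,\infty))$. Integrating (4) against $\rho$ gives
$$\int_0^1x(b^*(t/\tau))\,\theta(t)^2\,dt\le\frac\tau M\,\mathbb E_\pi\int_0^bx(z)\,dz\le2\Lambda.$$
For $\theta\in[0,1]$ and $z\ge0$, we have $\theta\le\psi(\max\{z,\beta_0\})+x(z)\theta^2$. Take $z=b^*(t/\tau)$ and integrate over $(0,1)$. This gives $\int\theta\le3\Lambda$ and proves (11).

It remains to show $\Lambda/14\le\mathbb E\psi(Z)\le\Lambda$. Let $Z'$ be $Z$ with each summand capped at $\beta_0$. Then $\mathbb EZ'=\beta_0$ and $\mathbb EZ'^2\le2\beta_0^2$. Subadditivity and concavity of $\psi$ give $\mathbb E\psi(Z)\le\Lambda$.

The Paley–Zygmund inequality gives $\mathbb P\{Z'\ge\beta_0/2\}\ge1/8$, so $\psi(\beta_0)\le12\,\mathbb E\psi(Z)$. For $z\ge\beta_0$, the largest summand exceeds $z$ with probability $1-(1-F(z))^\tau\ge\tau F(z)/2$. Hence the second term of $\Lambda$ is at most $2\,\mathbb E\psi(Z)$. ∎

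*Proof of Corollary 2:* The only constraint in (4) is $\int\theta^2\le\tau m(B)/M$, and $2B/3\le m(B)\le B$. By Cauchy–Schwarz, the optimum is a multiple of $w^*$, which is at most 1 when $M\ge\tau B\bar d^{\,2}$. Thus $e_b^2=\tau m(B)\,\mathbb E_\pi w^2/M$, where $\mathbb E_\pi w^2=\bar d\,\mathbb E_u[1/d]$. Also $e_a=\mathbb E_u\sqrt{a/M}$. Apply Theorem 1. ∎

*Proof of Theorem 4:* Here $\bar d=O(1)$ and $\pi_d\asymp d^{-1-\kappa}$. Thus $F(z)\asymp z^{-\kappa}$ for $3\le z\le M$, and $u(d>z)=O(z^{-1-\kappa})$.

(i) Since $m(\beta)=O(\beta^{1-\kappa})$, we have $\beta_0\asymp1$. Therefore
$$\Lambda\asymp M^{-1/2}\sum_{3\le d\le M}d^{-1/2-\kappa}+M^{-\kappa}.$$
Also $e_a\le\sqrt{\bar d/M}$. The rates follow from (11) and Theorem 1.

(ii) Take a graph from Lemma 2. A stationary reversible chain with relaxation time at most $\tau_1$ hits a set $S$ in expected time at most $\tau_1/\pi(S)$ [17, Ch. 3]. With probability at least $7/8$, the SRW therefore reaches a node of price above $M$ in fewer than $T=\lceil8\tau_1/F(M)\rceil$ steps, and it cannot continue.

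Let the values $f(i)$ be independent bits of mean $1/2\pm1/(20\sqrt T)$. The first $T$ samples have divergence at most $0.03$. The two laws of the output are thus within total variation distance $0.15+2/8=0.4$. The error is at least $1/(20\sqrt T)\asymp M^{-\kappa/2}$.

(iii) Let $z=AM^{1/(1+\kappa)}$ for a large constant $A$. Use the plan with one class for each gate degree $j>z$, with body degree 3 and mass $\pi_j\pi_3$. Compare $f=0$ with the indicator of all bodies. By Lemma 3, their means differ by an amount of order $F(z)\asymp M^{-\kappa/(1+\kappa)}$.

Choose a constant $d_0$ with $F(d_0)\le1/10$. On nodes of degree at most $d_0$, we have $\pi\le d_0u$. The MHRW preserves $u$ and can afford at most $M$ steps. It therefore visits a node of degree above $z$ with probability at most
$$1/10+d_0(M+1)\,u(d>z)\le1/5,$$
provided $A$ is large. The seed lies in a community with probability at most $1/10$, and a community can be entered only through a gate. With probability at least $0.7$, the walk thus never visits a community and sees the same data for both functions. Le Cam's method completes the proof. ∎
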